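# Exact conditions for fitness convergence in self-designing AIs

Claude

*Autonomous unpublished manuscript*

## Abstract

The evolution of AIs that design their own successors can be modeled as selection on a directed tree of programs. Harris (2026) proved that fitness concentrates on its maximum reachable value if fitness is bounded and every program produces a perfectly locked copy of itself with a fixed probability $\eta$. Here we let the locking probability $\eta_t$ decay with the generation $t$, let locks fail with probability $\delta_t$, and let fitness grow without bound under a ceiling $F_t$. For monotone sequences, we give a necessary and sufficient condition for concentration to hold on every tree. When one assumption is relaxed at a time, the condition becomes $\liminf\eta_t\log t>0$, or $\delta_t\log t\to0$, or $F_t=O(t^{\kappa})$ with $\kappa=-\log(1-\eta)$. We also show that $\eta$-locking with unbounded fitness sends mean fitness to infinity with no ceiling at all, which answers a question of Harris.

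## 1 Introduction

When artificial intelligence systems (AIs) design their successors, and humans give more resources to some designers than to others, the population is subject to selection. It is then important to know whether selection can be relied on to remove programs that score poorly. Without mutation, mean fitness never falls (Fisher 1930). With mutation, classical theory describes an equilibrium in which copying errors reduce mean fitness by a fixed load (Haldane 1937; Eigen 1971). Self-design need not have an equilibrium, because each generation may consist of entirely new programs.

Harris (2026) introduced a model for this situation, in which evolution follows an arbitrary directed tree. The main theorem of that paper assumes bounded fitness and $\eta$-locking: each program, with probability at least $\eta$, starts a line of exact copies that never changes again. Fitness then concentrates on its maximum reachable value $f^*$. Harris asked whether mean fitness diverges when $f^*=\infty$, and how much of the convergence theory remains when inheritance is only partial. We know of no later improvement of the theorem. Subsequent work on AI evolution has studied adaptation speed (Lo and Zhao 2026) and the establishment of lineages (Cadotte 2026) in other models.

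This paper answers the first question, and answers the second for locks that are rare or unreliable. Our main results are:

- For monotone locking probabilities $\eta_t$, lock failure probabilities $\delta_t$ and fitness ceilings $F_t$, two explicit conditions are together necessary and sufficient for fitness to concentrate on every tree (Theorem 6.3).
- With perfect locks and bounded fitness, the condition is $\liminf\eta_t\log t>0$.
- With perfect locks, constant $\eta$ and unbounded fitness, it is $F_t=O(t^\kappa)$, where $\kappa=-\log(1-\eta)$.
- With constant $\eta$ and bounded fitness, it is $\delta_t\log t\to0$. More precisely, the worst possible value of the lower limit of mean fitness is exactly $e^{-\ell}f^*$, where $\ell=\limsup\delta_t\log t$.
- Under $\eta$-locking with $f^*=\infty$, mean fitness tends to infinity however fast fitness grows (Theorem 5.1).

Several older results have a similar character. Retaining the best individual makes a genetic algorithm converge (Rudolph 1994). Simulated annealing has a sharp logarithmic cooling condition (Hajek 1988), and there are related conditions for evolution with vanishing mutation (Benaïm, Bravo and Faure 2026). Those results concern Markov chains on finite spaces. Kingman's model allows infinitely many types, but draws mutant fitness from a fixed law (Kingman 1978; Dereich and Mörters 2013). Our conditions must hold against every design kernel, and the proofs do not use these results.

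## 2 Evolution on a tree of programs

We first recall the model and results of Harris (2026).

### 2.1 Formal model

Programs form a countable tree $\Omega$ with root $o$, and $|n|$ is the depth of program $n$. Program $n$ has fitness $f_n\ge0$. If $f_n>0$, it designs child $m$ with probability $Q_{mn}$, where $\sum_mQ_{mn}=1$. Programs of fitness zero have no offspring.

Put $A_{mn}=Q_{mn}f_n$ and $\mathbf y(t)=\mathbf A^t\mathbf e_o$. We call $y_n(t)$ the **mass** of $n$, and call $n$ **reachable** if it ever has positive mass. For a nonnegative vector $\mathbf w$, write $\|\mathbf w\|=\sum_nw_n$, so that $\|\mathbf A\mathbf w\|=\sum_nf_nw_n$.

The total mass is $Z(t)=\|\mathbf y(t)\|$, and the lineage size of $n$ after $k$ steps is $Z_n(k)=\|\mathbf A^k\mathbf e_n\|$. We assume that $f_o>0$ and that every $Z(t)$ is finite. The share of a program is $x_n(t)=y_n(t)/Z(t)$, and the share of a set $T$ is $\pi_T(t)=\sum_{n\in T}x_n(t)$. Mean fitness and its running geometric mean are

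$$
\langle f(t)\rangle=\frac{Z(t+1)}{Z(t)},\qquad G_t=Z(t)^{1/t}.
$$

Let $f^*\in(0,\infty]$ be the supremum of reachable fitness. We say that **fitness concentrates** if

$$
\pi_{\{f\le a\}}(t)\to0\quad\text{for every }a<f^*.
$$

This implies $\langle f(t)\rangle\to f^*$, and is equivalent to it when $f^*<\infty$.

### 2.2 What is known under $\eta$-locking

Under $\eta$-locking with $f^*<\infty$, fitness concentrates and the locked programs take over. For $f^*=\infty$, Harris proves $\limsup\langle f(t)\rangle=\infty$, and describes an example with rapidly growing fitness in which concentration fails (Harris 2026, Section 6).

A weaker assumption, $\eta$-preservation, asks only that each program have a child at least as fit as itself with probability at least $\eta$. It gives $\liminf G_t\ge\eta f^*$, but mean fitness can oscillate (Harris 2026, Section 5).

## 3 Modeling imperfect locking

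We now define a condition that includes both $\eta$-locking and $\eta$-preservation.

**Definition 3.1 ($(\eta,\delta)$-locking).** A **schedule** is a pair of nonincreasing sequences $\eta_t\in(0,1)$ and $\delta_t\in[0,1)$ with $\eta_0+\delta_0\le1$. Let $\mathcal L\subseteq\Omega$ be a set of programs, called **locked**. A child $m$ of $n$ is **faithful** if $m\in\mathcal L$ and $f_m\ge f_n$. The system satisfies **$(\eta,\delta)$-locking** if every reachable program of depth $t$ and positive fitness produces a faithful child with probability at least

- $\eta_t$, if it is unlocked;
- $1-\delta_t$, if it is locked.

Since $1-\delta_t\ge\eta_t$, the first bound holds for locked programs too. In particular $Z(t)>0$ for all $t$. Faithful children need not be copies, and the other children are unrestricted.

Harris's $\eta$-locking is a special case, with $\eta_t$ constant, $\delta_t=0$, and $\mathcal L$ the union of the lines of copies. Taking $\mathcal L=\Omega$ and $\delta_t=1-\eta$ gives $\eta$-preservation.

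Throughout, we write

$$
\kappa_t=-\log(1-\eta_t),\quad \lambda_t=-\log(1-\delta_t),\quad \eta_\infty=\lim_t\eta_t,\quad \ell=\limsup_t\delta_t\log t .
$$

**Definition 3.2 (Ceiling and memory).** A **ceiling** is a nondecreasing sequence $F_t\in(0,\infty)$ such that $F_t\to f^*$ and $f_n\le F_{|n|}$ for every reachable $n$. The **memory** of the schedule at time $t$ is

$$
\tau_t=\max\bigl\{j\in\{0,\dots,t\}:\ \delta_{t-j}\le(1-\eta_t)^j\bigr\}.
$$

The memory is the length of the recent period in which one lock failure is no more likely than $(1-\eta_t)^{\tau_t}$. Perfect locks give $\tau_t=t$. If $\delta_t\to0$ then $\tau_t\to\infty$, since $(1-\eta_t)^j\ge(1-\eta_0)^j$ for each fixed $j$.

Our two conditions are

$$
\ell=0\ \text{ if }f^*<\infty,\qquad \ell<\infty\ \text{ if }f^*=\infty, \tag{A}
$$

$$
\limsup_{t\to\infty}F_t\,\tau_t^{-\kappa_t}<f^*, \tag{B}
$$

where $0^{-\kappa}=\infty$.

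Informally, (B) arises as follows. An unlocked line loses a factor $e^{-\kappa}$ in each generation. To stay ahead of the locked copy it left $k$ generations ago, it must on average be $e^{\kappa}$ times fitter than that copy. Doing so for all $k\le\tau$ requires a relative gain of about $\kappa/k$ at lag $k$, and these gains multiply to about $\tau^\kappa$. Condition (B) says that the ceiling leaves no room for this. Condition (A) excludes a similar gradual movement downward.

## 4 Lineage analysis

Exponential growth rates alone cannot detect a loss of fitness that lasts one generation. We therefore fix a time $t$ and bound the earlier generations in terms of $Z(t)$. Sections 4 and 5 assume $(\eta,\delta)$-locking throughout.

### 4.1 Faithful lines and the running geometric mean

**Lemma 4.1 (Faithful descendants bound the lineage size).** *If $n$ is reachable, $|n|=s$ and $k\ge1$, then*

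$$
Z_n(k)\ge\eta_sf_n^k\exp\Bigl(-\sum_{r=s+1}^{s+k-1}\lambda_r\Bigr).
$$

*Proof.* Count only descendants reached by $k$ faithful steps. The first step has probability at least $\eta_s$. Each later step starts from a locked program, so at depth $r$ it has probability at least $e^{-\lambda_r}$. Every program along the way has fitness at least $f_n$. ∎

For $t\ge1$, define

$$
E_t=\sum_{j=1}^t\frac{\lambda_{t-j}}j,\qquad \Gamma_t=G_te^{-E_t}.
$$

Then $\Gamma_t\le G_t\le f^*$, and $G_t\le F_t$ for any ceiling.

**Lemma 4.2 (Lock failures cost at most a factor $e^{-\ell}$).** *If $\ell<\infty$, then $G_t\to f^*$ and $\liminf\Gamma_t\ge e^{-\ell}f^*$. In particular, (A) implies $\Gamma_t\to f^*$.*

*Proof.* We have $\delta_t\to0$, so $\lambda_t\to0$ and $\limsup\lambda_t\log t=\ell$. For reachable $n$ of depth $s$, we have $Z(t)\ge y_n(s)Z_n(t-s)$. Lemma 4.1 then gives $\liminf G_t\ge f_n$. Hence $G_t\to f^*$.

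Splitting the sum for $E_t$ at $j=t/2$ gives

$$
E_t\le\lambda_{\lceil t/2\rceil}(1+\log t)+\frac2t\sum_{s<t}\lambda_s .
$$

Thus $\limsup E_t\le\ell$. ∎

### 4.2 The present population size bounds the past

The next lemma is our main tool. Its weights $1/(k(k-1))$ telescope as in Pólya's proof of Carleman's inequality (Hardy, Littlewood and Pólya 1952).

**Lemma 4.3 (Backward bound).** *Fix $t\ge1$ and put $Y=Z(t)/\eta_t$. There are positive numbers $N_0,\dots,N_t$ such that*

$$
Z(t-k)\le N_k\le Y\,\Gamma_t^{-k}\qquad(0\le k\le t). \tag{1}
$$

*Moreover, for $2\le k\le t$ and every vector $0\le\mathbf w\le\mathbf y(t-k)$,*

$$
\frac{\|\mathbf A\mathbf w\|}{N_{k-1}}\le\Bigl(\frac{\|\mathbf w\|}{N_k}\Bigr)^{1-1/k}. \tag{2}
$$

*Proof.* Put $\Lambda_k=\sum_{j=1}^{k-1}\lambda_{t-j}$. By Lemma 4.1 and $\eta_{t-k}\ge\eta_t$,

$$
Z(t)\ge\sum_nw_nZ_n(k)\ge\eta_te^{-\Lambda_k}\sum_nw_nf_n^k .
$$

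Hölder's inequality therefore gives

$$
\|\mathbf A\mathbf w\|=\sum_nw_nf_n\le\|\mathbf w\|^{1-1/k}\bigl(Ye^{\Lambda_k}\bigr)^{1/k}. \tag{3}
$$

Define $\gamma_t=G_t$ and $\gamma_{k-1}=\gamma_k\exp\bigl(-\Lambda_k/(k(k-1))\bigr)$ for $2\le k\le t$. Set $N_k=Y\gamma_k^{-k}$ for $k\ge1$, and $N_0=Y$. For $k\ge2$,

$$
N_k^{1-1/k}\bigl(Ye^{\Lambda_k}\bigr)^{1/k}=Y\gamma_k^{-(k-1)}e^{\Lambda_k/k}=N_{k-1},
$$

so (3) is equivalent to (2).

Now $N_t=1/\eta_t\ge Z(0)$. Applying (2) to $\mathbf w=\mathbf y(t-k)$ gives $Z(t-k)\le N_k$ for all $k\ge1$, by downward induction. The case $k=0$ is immediate. Finally,

$$
\sum_{k=2}^t\frac{\Lambda_k}{k(k-1)}=\sum_{j=1}^{t-1}\lambda_{t-j}\Bigl(\frac1j-\frac1t\Bigr)\le E_t .
$$

Hence every $\gamma_k$ is at least $\Gamma_t$, which completes (1). ∎

### 4.3 Low-fitness programs usually have a recent unfaithful ancestor

Call a program **fresh** if it is the root or an unfaithful child. Every unlocked program is fresh. We count a program among its own ancestors.

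**Lemma 4.4 (Old low-fitness lines have small share).** *Let $t\ge1$, $0\le m\le t$ and $0\le a<\Gamma_t$. At time $t$, the programs with fitness at most $a$ and no fresh ancestor at times $t-m,\dots,t$ have share at most*

$$
\frac1{\eta_t}\,\frac{(a/\Gamma_t)^{m+1}}{1-a/\Gamma_t}.
$$

*Proof.* Suppose the last fresh ancestor of such a program lives at time $t-i$, where $i>m$. All later steps are faithful, so that ancestor and all later ones have fitness at most $a$. By (1), the total mass of these programs for a given $i$ is at most $Z(t-i)a^i\le Y(a/\Gamma_t)^i$. Sum over $i>m$ and divide by $Z(t)$. ∎

## 5 Convergence under $(\eta,\delta)$-locking

### 5.1 Mean fitness when fitness is unbounded

We can already answer Harris's question about unbounded fitness. No ceiling is needed.

**Theorem 5.1 (Unbounded reachable fitness forces mean fitness to diverge).** *For every $t\ge1$,*

$$
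\langle f(t-1)\rangle\ge\eta_t\Gamma_t .
$$

*If $f^*=\infty$, $\eta_\infty>0$ and $\ell<\infty$, then $\langle f(t)\rangle\to\infty$, and*

$$
\limsup_t\pi_{\{f\le a\}}(t)\le1-\eta_\infty\quad\text{for every }a<\infty .
$$

*In particular, these conclusions hold under $\eta$-locking with unbounded reachable fitness.*

*Proof.* The first inequality is (1) with $k=1$. Under the further assumptions, $\Gamma_t\to\infty$ by Lemma 4.2, so mean fitness diverges.

Fresh programs have share at most $1-\eta_{t-1}$ at time $t$. By Lemma 4.4 with $m=0$, the remaining programs of fitness at most $a$ have share at most $a/(\eta_t(\Gamma_t-a))$ for large $t$. This tends to zero. ∎

### 5.2 Concentration under a ceiling

To prove concentration we must also control programs with a recent fresh ancestor. We first use the backward bound to show that fresh programs are rare some generations before time $t$. We then use the ceiling to limit how much their descendants can grow in the remaining time.

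We will consider times $t$ at which $\tau_t\ge1$ and

$$
e^{-\kappa_t\tau_t/2}+e^{-\kappa_t/(2\tau_t)}\le1. \tag{4}
$$

This holds for all large $t$ whenever $\tau_t\to\infty$ and $\liminf\kappa_t\log\tau_t>0$. Indeed, dropping subscripts, for some $c>0$ and all large $t$ we have

$$
e^{-\kappa\tau/2}\le e^{-c\tau/(2\log\tau)}\le\frac{c}{4\tau\log\tau}\le\frac{\kappa}{4\tau}\le1-e^{-\kappa/(2\tau)} .
$$

In the next two proofs $t$ is fixed, and we omit it from $\eta_t,\kappa_t,\tau_t,F_t,\Gamma_t$.

**Lemma 5.2 (Fresh programs are rare within the memory).** *Assume (4), and let $B_k$ be the mass of fresh programs at time $t-k$. Then*

$$
B_k\le(k/\tau)^{\kappa k}N_k\qquad(1\le k\le\tau).
$$

*Proof.* Put $p_k=B_k/N_k$ and $q_k=(k/\tau)^{\kappa k}$. By (1), $p_\tau\le1=q_\tau$.

Let $2\le k\le\tau$. A fresh program at time $t-k$ has an unfaithful child with probability at most $e^{-\kappa}$. Any other program at that time is locked, and does so with probability at most $\delta_{t-k}\le\delta_{t-\tau}\le e^{-\kappa\tau}$. Apply (2) to the fresh programs, and bound the offspring of the others by $Z(t-k+1)\le N_{k-1}$. This gives

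$$
p_{k-1}\le e^{-\kappa}p_k^{1-1/k}+e^{-\kappa\tau}. \tag{5}
$$

Since

$$
(k-1)\log\frac k{k-1}=1-\sum_{i\ge1}\frac1{i(i+1)k^i}\le1-\frac1{2k},
$$

we have $e^{-\kappa}q_k^{1-1/k}\le q_{k-1}e^{-\kappa/(2\tau)}$. The minimum of $u\log(u/\tau)$ over $u>0$ is $-\tau/e$, so $q_{k-1}\ge e^{-\kappa\tau/2}$. If $p_k\le q_k$, then (5) and (4) yield

$$
p_{k-1}\le q_{k-1}\bigl(e^{-\kappa/(2\tau)}+e^{-\kappa\tau/2}\bigr)\le q_{k-1}.
$$

Downward induction proves the lemma. ∎

Given a ceiling, define

$$
K_t=\tau_t\,(\Gamma_t/F_t)^{1/\kappa_t}\le\tau_t,\qquad m_t=\lfloor K_t/3\rfloor .
$$

**Proposition 5.3 (A finite-time bound on unlocked and low-fitness programs).** *If (4) holds at time $t$, then*

$$
\pi_{\Omega\setminus\mathcal L}(t)\le\frac{1+\kappa_t}{\eta_t}\,e^{-\kappa_tm_t},
$$

*and for $0\le a<\Gamma_t$,*

$$
\pi_{\{f\le a\}}(t)\le\frac1{\eta_t}\left[(1+\kappa_t)e^{-\kappa_tm_t}+\frac{(a/\Gamma_t)^{m_t+1}}{1-a/\Gamma_t}\right]. \tag{6}
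$$

*Proof.* Write $K=K_t$ and $m=m_t$. We may assume $m\ge1$, since otherwise both bounds exceed one. Let $R$ be the mass at time $t$ of programs with a fresh ancestor at one of the times $t-m,\dots,t$. These include all unlocked programs at time $t$. By Lemma 4.4, it suffices to prove

$$
R\le Y(1+\kappa)e^{-\kappa m}.
$$

Classify these programs by their earliest fresh ancestor in this window. Each generation multiplies mass by at most $F$, and $F/\Gamma=(\tau/K)^\kappa\ge1$.

First suppose that ancestor lives at time $t-m$. By Lemma 5.2 and (1), the contribution is at most

$$
B_mF^m\le Y(m/\tau)^{\kappa m}(F/\Gamma)^m=Y(m/K)^{\kappa m}\le Ye^{-\kappa m}.
$$

Otherwise it lives at time $t-j$ with $0\le j<m$. Its parent is not fresh, and is therefore locked. The mass of such ancestors is at most $e^{-\kappa\tau}Z(t-j)$. Their total contribution is at most

$$
\sum_{j<m}e^{-\kappa\tau}Y(F/\Gamma)^j\le Y\tau e^{-\kappa\tau}(\tau/K)^{\kappa m}.
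$$

Now $m\log(\tau/K)\le(K/3)\log(\tau/K)\le\tau/(3e)\le\tau/6$. Also, (4) implies $\tau e^{-\kappa\tau/2}\le\kappa/2$. The last display is therefore at most $Y(\kappa/2)e^{-\kappa\tau/3}\le Y\kappa e^{-\kappa m}$. Adding the two contributions proves the claim. ∎

We can now prove the convergence theorem.

**Theorem 5.4 (Under (A) and (B), fitness concentrates and the locked programs take over).** *Assume $(\eta,\delta)$-locking and a ceiling $F_t$. If (A) and (B) hold, then*

$$
\pi_{\mathcal L}(t)\to1,\qquad \pi_{\{f\le a\}}(t)\to0\ \text{ for all }a<f^*,\qquad \langle f(t)\rangle\to f^* .
$$

*Proof.* Condition (A) gives $\Gamma_t\to f^*$ and $\tau_t\to\infty$. Since

$$
K_t^{\kappa_t}=\frac{\Gamma_t}{F_t\tau_t^{-\kappa_t}}, \tag{7}
$$

condition (B) gives a constant $c>0$ with $\kappa_t\log K_t\ge c$ for all large $t$. As $\tau_t\ge K_t$, inequality (4) holds eventually. For $a<f^*$, the ratio $a/\Gamma_t$ is eventually bounded away from one. It remains to show that the bounds in Proposition 5.3 tend to zero.

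Suppose $\eta_\infty>0$. It is then enough that $K_t\to\infty$. If $f^*<\infty$, this follows from $\Gamma_t/F_t\to1$ and $\tau_t\to\infty$. If $f^*=\infty$, the right side of (7) tends to infinity while $\kappa_t\le\kappa_0$, so again $K_t\to\infty$.

Suppose instead that $\eta_\infty=0$. Then $\eta_t\sim\kappa_t\to0$ and $m_t\ge e^{c/\kappa_t}/3-1$. Hence $\eta_t^{-1}e^{-\kappa_tm_t}\to0$. Eventually $a/\Gamma_t\le e^{-\kappa_t}$, so the second term of (6) also tends to zero. ∎

Harris's theorem is the case of constant $\eta_t$, $\delta_t=0$ and $F_t=f^*<\infty$. The same estimate also measures the loss when (A) fails.

**Theorem 5.5 (A floor for mean fitness when locks fail).** *If $f^*<\infty$ and $\eta_\infty>0$, then $\liminf\langle f(t)\rangle\ge e^{-\ell}f^*$.*

*Proof.* We may assume $\ell<\infty$, so that $\tau_t\to\infty$ and (4) holds eventually. Take $F_t=f^*$. By Lemma 4.2, $\Gamma_t/F_t$ is bounded away from zero, so $K_t\to\infty$. By (6), $\pi_{\{f\le a\}}(t)\to0$ for every $a<e^{-\ell}f^*$. ∎

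## 6 The conditions cannot be weakened

Fix a schedule and a nondecreasing sequence $F_t\in(0,\infty)$ with limit $f^*$. Call a system **admissible** if it satisfies $(\eta,\delta)$-locking, has ceiling $F_t$, and has supremum of reachable fitness $f^*$.

We build two admissible counterexamples, one for each condition. Both trees are constructed in stages $j=1,2,\dots$ and have finite branching. A **copy** means a child with the same fitness as its parent.

### 6.1 Frequent lock failures allow a downward cascade

In the first construction, programs keep losing offspring to lock failures. Slightly less fit descendants overtake them by temporarily reproducing without error, and the process then repeats.

**Proposition 6.1 (Mean fitness can fall to $e^{-\ell}f^*$).** *Suppose $\ell>0$. There is an admissible system with $\mathcal L=\Omega$ such that $\liminf\langle f(t)\rangle\le e^{-\ell}f^*$ if $f^*<\infty$, and $\liminf\langle f(t)\rangle=0$ if $\ell=\infty$.*

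*Proof.* Stage $j$ starts at a time $T$ with a program $v$ of depth $T$, fitness $b=F_T$ and share $c>0$. No program constructed so far has greater fitness. The first stage has $T=0$ and $v=o$.

Choose $0<\ell'<\ell$. There are arbitrarily large $t\ge2T$ with $\lambda_t\log t>\ell'$. For such a $t$, put

$$
\lambda=\frac{\ell'}{\log t},\quad \delta=1-e^{-\lambda},\quad \theta=1-\frac1{\log t},\quad d=\lceil(\log t)^4\rceil,\quad J=\Bigl\lfloor\frac t{2d}\Bigr\rfloor .
$$

The stage will run to time $t'=T+Jd\le t$. By monotonicity, $\delta\le\delta_s$ for all $s\le t$.

Set $\psi_{J+1}=b$ and $\psi_k=\psi_{k+1}e^{-\theta\lambda/k}$ for $1\le k\le J$. Interchanging sums gives

$$
\prod_{i=1}^k\psi_i=\psi_{k+1}^k\,e^{-\theta\lambda k}. \tag{8}
$$

Build a main line consisting of $v$, regarded as block $J+1$, followed by blocks $J,J-1,\dots,1$. Block $k\le J$ has $d$ consecutive programs of fitness $\psi_k$. The transitions are as follows.

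- Transitions within a block have probability one.
- The last program of block $k+1$ produces the first program of block $k$ with probability $\delta$. Otherwise it produces a copy off the main line.
- Each reproducing program off the main line, at depths $T,\dots,t'-1$, produces a copy with probability $1-\delta$, and otherwise a child of fitness zero.

Let $D$ be the mass of the main line at time $t'$. Let $w_k$ be the mass of the last program of block $k+1$, which has depth $t'-kd$. By (8),

$$
D=w_k\,\delta^k\,\frac{\psi_{k+1}}{\psi_1}\prod_{i=1}^k\psi_i^d\ \ge\ w_k\,\delta^k\,\psi_{k+1}^{kd}\,e^{-\theta\lambda kd}.
$$

The side branch leaving that program has, at time $t'$, positive-fitness mass

$$
w_k(\psi_{k+1}e^{-\lambda})^{kd}\le D\omega^k,\qquad\text{where }\ \omega=\delta^{-1}e^{-(1-\theta)\lambda d}.
$$

The positive-fitness descendants of all other programs of depth $T$ have mass at most $Z(T)(be^{-\lambda})^{Jd}\le D\omega^J/c$.

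As $t\to\infty$, we have $\delta^{-1}\sim(\log t)/\ell'$ and $(1-\theta)\lambda d\ge\ell'(\log t)^2$, so $\omega\to0$. The share at time $t'$ with fitness above $\psi_1$ therefore tends to zero. Since $\log J\sim\log t$, we also have $\psi_1\to be^{-\ell'}$. We can thus choose $t$ so that

$$
\langle f(t')\rangle\le F_Te^{-\ell'}+1/j .
$$

At time $t'$, let the main-line program produce a child of fitness $F_{t'+1}$ with probability $\delta_{t'}>0$, and a copy otherwise. All other reproducing programs copy themselves. The new child starts the next stage.

The resulting system is admissible. Let $\ell'$ tend to $\ell$ along the stages. If $\ell=\infty$, choose it at stage $j$ so that $F_Te^{-\ell'}\le1/j$. This proves both claims. ∎

For $f^*<\infty$ and $\eta_\infty>0$, the floor in Theorem 5.5 is therefore exact. Taking $\delta_t$ constant also shows that $\eta$-preservation, for any $\eta<1$, allows mean fitness to return arbitrarily close to zero.

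### 6.2 A generous ceiling allows repeated bursts

In the second construction, an unlocked line outgrows all its locked copies and then produces offspring of fitness zero. This mechanism appears in the unbounded example of Harris (2026, Section 6.3), where fitness grows very rapidly. We show that it operates whenever (B) fails, even if fitness is bounded.

**Proposition 6.2 (Zero-fitness programs can repeatedly reach a share $1-\eta_\infty$).** *Suppose (A) holds and (B) fails. There is an admissible system with*

$$
\limsup_t\pi_{\{f=0\}}(t)\ge1-\eta_\infty .
$$

*If $\delta_t=0$ for all $t$, every locked program in this system produces a single locked copy with probability one.*

*Proof.* Unless stated otherwise, locked programs produce a locked copy with probability one. On an *unlocked line*, the program of depth $s$ produces a locked copy with probability $\eta_s$, and otherwise the next program of the line.

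Stage $j$ starts at a time $T$ with a number $b\le F_T$, $b<f^*$, that bounds all fitnesses so far. At depth $T$ there is a locked program $u$ and an unlocked program $v$, both of fitness $b$ and share at least $c>0$. All other reproducing programs of that depth are locked. To begin, give the root fitness $F_0/2$, let it produce a locked copy with probability $\eta_0$ and an unlocked copy otherwise, and take $T=1$.

*Choice of parameters.* If $f^*=\infty$, put $\beta=j$. Otherwise define $\beta>0$ by $be^{5\beta}=(b+f^*)/2$. Fix an integer $L\ge(3\kappa_0+1)/\beta$. We claim there are arbitrarily large $t$ such that, with $\tau=\tau_t\ge1$, $\kappa=\kappa_t$ and $\Phi=be^{4\beta}(eL\tau)^\kappa$,

$$
\Phi\le F_t,\qquad \Phi<f^*,\qquad \eta_t/\beta^2\le1/j,\qquad e^{-\tau}\le c/j. \tag{9}
$$

By (A), $\tau_t\to\infty$. If $f^*=\infty$, the claim follows from $\limsup F_t\tau_t^{-\kappa_t}=\infty$ and $\kappa_t\le\kappa_0$. If $f^*<\infty$, failure of (B) gives a subsequence on which $\tau_t^{\kappa_t}\to1$. Along it $\kappa_t\to0$ and $\Phi\to be^{4\beta}<f^*$, which again proves the claim. Fix such a $t>T$.

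*Reaching time $t$.* We arrange that the only reproducing unlocked program at depth $t$ has share at least $ce^{-3\kappa_0\tau}$.

If $t-\tau\le T$, extend an unlocked line from $v$ to depth $t$. This takes at most $\tau$ steps.

Otherwise put $s=t-\tau-1\ge T$, and let $v$ produce only a locked copy. Maximality in the definition of $\tau$ gives $\delta_s>e^{-\kappa_0(\tau+1)}$. Let the program of depth $s$ on the line of copies of $u$ produce an unlocked copy with probability $\delta_s$, and a locked copy otherwise. Extend an unlocked line from the unlocked copy for $\tau$ steps.

In both cases, give the line fitness $b$ at depths below $t$. Mean fitness is at most $b$ during this period. The share at time $t$ is therefore at least $c$ times the product of the transition probabilities, which is at least $ce^{-\kappa_0(2\tau+1)}\ge ce^{-3\kappa_0\tau}$.

*The burst.* Put $S=L\tau$ and $t'=t+S$. Continue the unlocked line, giving its program of depth $t'-k$ fitness $\phi_k$ for $k=S,\dots,1$, where

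$$
\phi_S=be^\beta,\qquad \phi_k=\phi_{k+1}\exp\Bigl(\frac\kappa k+\frac\beta{k^{3/2}}\Bigr).
$$

Since $\sum_{k<S}k^{-1}\le1+\log S$ and $\sum_kk^{-3/2}<3$, we have $\phi_1\le\Phi$. The ceiling is thus respected.

The last program of the line produces a locked copy with probability $\eta_{t'-1}$ and an unlocked copy with probability $(1-\eta_{t'-1})/(j+1)$. Otherwise it produces a child of fitness zero.

Let $w_k$ be the mass of the program of the line at depth $t'-k$, and put $M_k=w_k\phi_k^k$. The children of the last program have total mass $M_1$. For $k\ge2$ we have $w_{k-1}\ge e^{-\kappa}\phi_kw_k$, and hence

$$
M_{k-1}\ge M_ke^{\beta/\sqrt{k-1}},\qquad M_k\le M_1e^{-\beta\sqrt{k-1}} .
$$

The locked line started by the program at depth $t'-k$ has mass $\eta_{t'-k}M_k$ at time $t'$. By (9), these lines for $2\le k\le S$ have total mass at most

$$
\eta_tM_1\int_0^\infty e^{-\beta\sqrt z}\,dz=\frac{2\eta_tM_1}{\beta^2}\le\frac{2M_1}j .
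$$

All remaining mass descends from the other programs of depth $t$, and is at most $Z(t)b^S$. But

$$
M_1\ge M_S\ge ce^{-3\kappa_0\tau}Z(t)b^Se^{\beta L\tau}\ge ce^\tau Z(t)b^S,
$$

so this remaining mass is at most $M_1/j$. It follows that

$$
\pi_{\{f=0\}}(t')\ge(1-\eta_t)\,\frac j{j+1}\,\frac1{1+3/j}.
$$

Start the next stage at $T=t'$ with $b=\phi_1$, using the two copies just produced. Each stage multiplies $b$ by at least $e^\beta$, so our choice of $\beta$ ensures that $b$ tends to $f^*$. The system is therefore admissible, and letting $j\to\infty$ proves the bound. If $\delta_t$ is identically zero, then $\tau_t=t$ and no lock failure is ever used. ∎

### 6.3 The exact criterion

**Theorem 6.3 (Conditions (A) and (B) are necessary and sufficient).** *Fix a schedule and a nondecreasing positive sequence $F_t\to f^*\in(0,\infty]$. Fitness concentrates in every admissible system if and only if (A) and (B) both hold.*

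*Proof.* Sufficiency is Theorem 5.4. If (A) fails, Proposition 6.1 gives an admissible system with $\liminf\langle f(t)\rangle<f^*$. If (A) holds and (B) fails, apply Proposition 6.2. ∎

**Corollary 6.4 (Three sharp thresholds).** *Concentration holds in every admissible system exactly under the following conditions.*

1. *For $\delta_t=0$ and $f^*<\infty$: $\ \liminf\eta_t\log t>0$.*
2. *For $\delta_t=0$, $\eta_t=\eta$ and $f^*=\infty$: $\ F_t=O(t^\kappa)$, where $\kappa=-\log(1-\eta)$.*
3. *For $\eta_t=\eta$ and $f^*<\infty$: $\ \delta_t\log t\to0$.*

*The second threshold is unchanged if we require Harris's original $\eta$-locking. The third is unchanged if we require $\mathcal L=\Omega$.*

*Proof.* In the first two cases (A) holds and $\tau_t=t$, so (B) is the stated condition. For the first, we use $\eta_t\le\kappa_t\le\eta_t/(1-\eta_0)$. In the third case, (A) implies $\tau_t\to\infty$, which implies (B). The last two assertions follow from the form of the systems in Propositions 6.2 and 6.1. ∎

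**Example 6.5 (Rare lock failures sharply lower the permitted ceiling).** Let $\eta_t=\eta$ and $f^*=\infty$, and take $\delta_t=(1-\eta)(t+1)^{-\gamma}$ with $\gamma>0$. Then $\ell=0$ and $\tau_t\sim(\gamma/\kappa)\log t$. The exact condition is

$$
F_t=O\bigl((\log t)^\kappa\bigr),
$$

compared with $F_t=O(t^\kappa)$ for perfect locks. This is so even when the failure probabilities are summable.

## 7 Applications to AI alignment

Following Harris (2026, Section 7), let $\mu(f)$ be the expected utility to humans of a program with fitness $f$, and put $\overline U(t)=\sum_nx_n(t)\mu(f_n)$. The utility theorem of that paper, and its proof, extend to our setting.

**Proposition 7.1 (Bounded utility converges).** *Under the assumptions of Theorem 5.4, suppose $\mu$ is bounded. Let $\mu^*=\mu(f^*)$ with $\mu$ continuous at $f^*$ if $f^*<\infty$, and let $\mu^*=\lim_{f\to\infty}\mu(f)$ exist if $f^*=\infty$. Then $\overline U(t)\to\mu^*$.*

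*Proof.* Given $\varepsilon>0$, choose $a<f^*$ so that $|\mu(f)-\mu^*|\le\varepsilon$ for every reachable fitness $f>a$. Then $|\overline U(t)-\mu^*|\le\varepsilon+2\sup|\mu|\,\pi_{\{f\le a\}}(t)$, and the last term tends to zero. ∎

A vanishing share of poor programs is not enough if a single one can cause serious harm. The finite-time bound gives more information.

**Proposition 7.2 (Only finitely many poor programs are deployed).** *Let $\delta_t=0$ and $a<f^*$.*

1. *If $f^*<\infty$ and $\liminf\eta_t\log t>0$, then $\pi_{\{f\le a\}}(t)\le\exp(-t^{1-o(1)})$.*
2. *If $f^*=\infty$, $\eta_t=\eta$ and $F_t=O(t^\alpha)$ with $\alpha<\kappa$, then $\pi_{\{f\le a\}}(t)\le\exp(-t^{1-\alpha/\kappa})$ for all large $t$.*

*In either case, if polynomially many programs are sampled from $\mathbf x(t)$ at each time $t$, then almost surely only finitely many have fitness at most $a$.*

*Proof.* Here $\tau_t=t$ and $\Gamma_t=G_t\to f^*$. In the first case take $F_t=f^*$. Since $1/\kappa_t=O(\log t)$, we have $K_t=t^{1-o(1)}$. In the second case, $K_t/t^{1-\alpha/\kappa}\to\infty$. Both bounds now follow from (6), and the last assertion follows from the first Borel–Cantelli lemma. ∎

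## 8 Discussion

We have determined how far rare locking, lock failures and growing fitness can be tolerated before concentration is lost. All three thresholds come from the harmonic sums produced by comparing the present population with every earlier generation.

The thresholds have different practical meanings. The share of offspring devoted to locking can tend to zero, but only as slowly as $1/\log t$. Fitness need not be bounded, but a polynomial ceiling is the most that constant-probability locking can support. Lock reliability is the most demanding requirement. In Haldane's equilibrium theory, an error probability $\delta$ costs a factor of about $1-\delta$ in mean fitness. On an arbitrary tree, the worst asymptotic loss is instead given by $(1-\delta_t)^{\log t}$.

Our necessity statements concern guarantees over all trees, and a particular tree may converge even when (A) or (B) fails. We also retain the limitations of the original model: the population is infinite, and programs do not interact. Concentration of fitness benefits humans only to the extent that fitness reflects utility.

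Some questions remain. We have not characterized nonmonotone schedules. Nor have we found the exact condition for mean fitness to diverge when $\eta_t\to0$ and there is no ceiling. Harris's question about limiting distributions on infinite rays is also not addressed here.
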